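# Locating a gas emission source from non-aligned change points under arbitrary cross-sectional correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote sensing of gas emissions, each leg of a flight crosses the plume at a different place, which yields a multivariate time series with functionally related change points. Procedures for such data rely on a covariance matrix that is hard to estimate. We show that it is not needed. Consider $d$ components of length $N$, changes of size $\delta$, and no restriction on the correlation between components. If $N\delta^2\ge1$, a weighted sum of moving sum statistics locates the source at the rate $1/(Nd\delta^2)$ that is optimal for independent components, down to the sampling interval. As $N\delta^2\to\infty$, its limit distribution is free of the cross-correlations. For aligned changes this is impossible. For weaker signals we find a new minimax rate, $d^{-1}\exp\{\mathrm{const}/(N\delta^2)\}$. For a linear plume we determine the constant, as well as the exact threshold for detecting the plume.

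## 1 Introduction

How precisely a change can be located has been a central question since Page (1954) and Hinkley (1970). If $d$ independent series of length $N$ change simultaneously by about $\delta$, pooling reduces the error in rescaled time from order $1/(N\delta^2)$ to order $1/(Nd\delta^2)$ (Bai, 2010). This gain is fragile. Strong common factors can bring the rate back to that of one series (Kim, 2011; see also Horváth et al., 2015). High-dimensional methods therefore typically restrict the dependence between components (Li et al., 2024) or come with guarantees that deteriorate with it (Liu et al., 2021; Wu, 2026).

Eckley, Kirch and Weber (2020) introduced a setting in which the changes are not simultaneous. An aircraft repeatedly crosses a gas plume, each transect is one component, and the change points lie on two curves determined by the unknown source. For fixed $d$ and a fixed change, they prove consistency of two estimators. They single out the long-run covariance matrix $\Sigma$ as a main obstacle, since both estimators involve its inverse, and they take it to be diagonal in their data analysis.

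The closest quantitative results are due to Cai and Wang (2023), who study a change spreading through a network. For known signs they obtain the pooled rate up to a logarithm, assuming independent Gaussian errors. We are not aware of minimax results for functionally related changes with unrestricted $\Sigma$.

In this article we determine what can be achieved when nothing is assumed about the correlation between components. Write $\rho=N\delta^2$ for the signal-to-noise ratio of one transect. There are three regimes.

* If $\rho\ge1$, cross-sectional correlation costs at most a constant factor, even if it is perfect. If $\rho\to\infty$, it disappears from the limit distribution.
* If $\rho\to0$, no single transect reveals the change, but the source may still be located. The minimax error is $d^{-1}\exp\{(1+o(1))p\pi^2/(\alpha\rho)\}$ for a linear plume with $p$ unknown parameters and smallest admissible slope $\alpha$.
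* This ends at $\rho=p\pi^2/(\alpha\log d)$. Below that value no test can detect the plume.

The upper bounds allow serial dependence and $d>N$, and they use no estimate of $\Sigma$. The lower bounds hold even if $\Sigma$ is revealed.

The article is organised as follows. Section 2.1 describes the model and Section 2.2 the statistic. Section 2.3 contains the main results, and Section 2.4 explains the construction and its origins. Section 3 concludes. Testing is treated in Appendix A, and all theorems are proved in Appendix B.

## 2 Change point analysis

### 2.1 Model of the data

With $s_i=i/d$, we observe
$$X_i(t)=\mu_i+\Delta_i\,\mathbf 1\{F_{\vartheta_0}(s_i)<t/N\le G_{\vartheta_0}(s_i)\}+e_i(t),\qquad i=1,\dots,d,\quad t=1,\dots,N. \tag{2.1}$$
We call $F$ and $G$ the edges, and $E$ denotes either of them. Throughout, $L\ge1$ is fixed and $d\le LN$.

**(A) Shape.** The set $\Theta\subset\mathbb R^p$ is compact and convex with non-empty interior. The edges are continuously differentiable in $(\vartheta,s)$ near $\Theta\times[0,1]$, and $\partial_sF$, $\partial_sG$ do not vanish. There are $a,c_0>0$ such that, for all arguments,
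$$2a\le F_\vartheta(s)\le G_\vartheta(s')-2a\le1-4a,\qquad \int_0^1\big(|F_\vartheta-F_{\vartheta'}|+|G_\vartheta-G_{\vartheta'}|\big)\,ds\ge c_0|\vartheta-\vartheta'|.$$

**(B) Errors.** We have $\boldsymbol e(t)=\sum_{k\in\mathbb Z}A_k\boldsymbol\xi(t-k)$ for matrices $A_k$ with $d$ rows and any common number of columns. The vectors $\boldsymbol\xi(t)$ are i.i.d. with independent coordinates satisfying $\mathbb Ee^{x\xi_r(t)}\le e^{x^2/2}$ for all $x$. If $\nu_k$ is the largest Euclidean norm of a row of $A_k$, then $\sum_k\nu_k\le1$.

**(C) Change.** For a given positive Lipschitz function $w$ with $\int_0^1w^2=1$, and $w_i=w(s_i)$, we have $\delta w_i\le\Delta_i\le L\delta w_i$.

The non-vanishing slopes in (A) express that the changes are not aligned. Assumption (B) fixes the unit of measurement and imposes short memory. It covers i.i.d. $N(0,\Sigma)$ errors for **every** $\Sigma$ with $\Sigma_{ii}\le1$, and factor models with any number of factors. In (C), $w$ is a working guess for the decay of the concentration, which need only be correct up to a constant factor.

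Let $\mathcal P(\delta)$ be the set of laws (2.1) with $\vartheta_0\in\Theta$ and $\boldsymbol\mu\in\mathbb R^d$ that satisfy (B) and (C). Put $\rho=N\delta^2$. The minimax error is
$$r^*=\inf\Big\{r:\ \text{some estimator }\tilde\vartheta\text{ satisfies }\sup_{P\in\mathcal P(\delta)}P(|\tilde\vartheta-\vartheta_0|>r)\le\tfrac14\Big\}.$$

The main example is the **linear plume**
$$F_\vartheta(s)=f-\alpha s,\qquad G_\vartheta(s)=g+\alpha s,\qquad \alpha>0.$$
Here $\vartheta=(f,g)$ if the opening angle is known ($p=2$), and $\vartheta=(f,g,\alpha)$ otherwise ($p=3$). The source has lateral position $(f+g)/2$ and lies at $s=-(g-f)/(2\alpha)$. We write $\alpha_{\min}$ for the smallest admissible slope.

### 2.2 Aggregation methodology

We start from the moving sum (MOSUM) statistics with bandwidth $b$ (see Eichinger and Kirch, 2018),
$$M_i(u,b)=\int_u^{u+b}X_i(\lceil Nv\rceil)\,dv-\int_{u-b}^{u}X_i(\lceil Nv\rceil)\,dv .$$
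We add them over transects along a candidate edge, and also over bandwidths. For $1/d\le\ell\le a$ and an interval $I\subset(0,a]$, let
$$T_I^F(\vartheta)=\frac1d\sum_{i=1}^dw_i\int_I\frac{M_i(F_\vartheta(s_i),b)}{(\ell+b)^2}\,db,\qquad T_I^G(\vartheta)=-\frac1d\sum_{i=1}^dw_i\int_I\frac{M_i(G_\vartheta(s_i),b)}{(\ell+b)^2}\,db .$$
The aggregated statistic is $T=T^F_{(0,a]}+T^G_{(0,a]}$.

### 2.3 Estimation of the gas emission source

Take $\ell=1/d$ and let $\widehat\vartheta$ maximise $T$ over $\Theta$. This estimator uses neither $\delta$ nor any property of the errors. Constants $c,C,d_0>0$ depend only on $\Theta,F,G,a,w,L$ and may change from line to line.

**Theorem 2.1.** *Let $d\ge d_0$, $x\ge1$ and $P\in\mathcal P(\delta)$. With probability at least $1-e^{-x}$, for all $\vartheta\in\Theta$,*
$$T(\vartheta)-T(\vartheta_0)\le-c\delta\log(1+d|\vartheta-\vartheta_0|)+C\delta\Big(\frac x\rho+\frac dN\Big). \tag{2.2}$$
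*On this event,*
$$|\widehat\vartheta-\vartheta_0|\le C\Big(\frac{e^{Cx/\rho}-1}{d}+\frac1N\Big).$$

By (2.2), the set where $T$ is within $C\delta(x/\rho+d/N)$ of its maximum is a confidence region, and its diameter obeys a bound of the same form. This justifies using a heat map of $T$ as a search map, whatever $\Sigma$ is. The next theorem shows that the exponential term is unavoidable.

**Theorem 2.2.** *If $d\ge d_0$ and $d\delta^2\le c$, then*
$$c\min\{1/\rho,\log d\}\le\log(1+d\,r^*)\le C\min\{1/\rho,\log d\}.$$
*In particular $r^*\asymp1/(Nd\delta^2)$ for $\rho\ge1$. In that range the lower bound already holds for independent standard normal errors.*

The condition $d\delta^2\le c$ keeps the rate above the sampling interval $1/N$.

**Remark 2.1.** Suppose instead that the changes are aligned, $F_\vartheta\equiv f$ and $G_\vartheta\equiv g$. Take $\boldsymbol\mu=0$, $\Delta_i=\delta w_i$ and $e_i(t)=w_i\xi(t)/\max w$ with standard normal $\xi(t)$. All transects are then multiples of one series. Hence $r^*\ge c\min\{1,1/\rho\}$, and nothing can be detected when $\rho\to0$. For $\rho\ge1$, misalignment thus improves the minimax error by the full factor $d$.

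For the linear plume we obtain the exact exponent. Put
$$\lambda=\frac{\pi^2}{\alpha_{\min}N\delta^2}.$$

**Theorem 2.3.** *Consider the linear plume with $p\in\{2,3\}$. If $d\to\infty$ and $\rho\to0$, then*
$$\log(d\,r^*)=(1+o(1))\min\{p\lambda,\ \log d\}.$$
*The same holds if only the source location is to be estimated. The lower bound holds for serially independent Gaussian errors with $\Sigma$, $\boldsymbol\mu$ and $\boldsymbol\Delta$ known.*

For example, $N\delta^2=\kappa/\log d$ gives $r^*=d^{-(1-p\pi^2/(\alpha_{\min}\kappa))_++o(1)}$. The exact constant is attained by the multiscale region (B.7) below, which, unlike $\widehat\vartheta$, uses $\delta$.

For strong signals the cross-correlations vanish even from the limit law. For a positive function $\omega$ and $z\in\mathbb R^p$, write
$$\|z\|_\omega=\int_0^1\omega(s)\big(|z^T\nabla_\vartheta F_{\vartheta_0}(s)|+|z^T\nabla_\vartheta G_{\vartheta_0}(s)|\big)\,ds .$$
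For interior $\vartheta_0$ this is a norm, by (A).

**Theorem 2.4.** *Let $\vartheta_0$ be a fixed interior point and $\Delta_i=\delta w_i$. Let $d\to\infty$, $\rho\to\infty$ and $d\delta^2\to0$. Suppose that $(\nu_k)$ is dominated by a fixed summable sequence, and that $e_i$ has long-run variance $\sigma^2(s_i)$ for a fixed continuous $\sigma>0$. Then*
$$Nd\delta^2(\widehat\vartheta-\vartheta_0)\xrightarrow{\ \mathcal D\ }\arg\max_{z\in\mathbb R^p}\Big\{W(z)-\tfrac12\|z\|_{w^2}\Big\},$$
*where $W$ is the continuous centred Gaussian field with $W(0)=0$ and $\operatorname{var}(W(z)-W(z'))=\|z-z'\|_{w^2\sigma^2}$.*

### 2.4 Another look at the construction of the estimator

The following informal picture underlies the proofs. At $\vartheta_0$, every octave of bandwidths between $1/d$ and $a$ contributes the same signal to $T$, for a total of order $\delta\log d$. Because the edge is slanted, the sum at bandwidth $b$ responds mainly to errors that vary over about $bd$ transects. Different octaves therefore draw on different parts of the same bounded variance, and the total noise remains of order $N^{-1/2}$.

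The worst covariance spreads the variance evenly over the octaves, so that correlations decay logarithmically across transects. The likelihood ratio, averaged over $\vartheta$, is then a Gaussian multiplicative chaos. Its critical point gives the constant in Theorem 2.3.

Several ingredients are classical. Separating signal from noise by its apparent velocity is standard in seismology (Embree et al., 1963), and matched filters for uncertain covariances were studied by Verdú and Poor (1983). Our kernel is a regularised Hilbert transform, and the factor $\log d$ is that of triangular truncation (Kwapień and Pełczyński, 1970). We sample the kernel by Gallagher's (1967) large sieve argument. The lower bound uses Kahane's (1985) comparison inequality and the size-biasing bound for branching martingales (see Hardy and Harris, 2009).

## 3 Conclusions

Misaligned change points make pooling robust against arbitrary correlation between components. We have determined the resulting minimax error for general plume shapes, and its exact exponent and the detection threshold for linear plumes.

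The theory concerns many transects, abrupt edges and changes of known sign. Its tail assumption is stronger than the functional central limit theorem used by Eckley et al. (2020). We make no claim about performance for the eight transects of their data set. Gradual edges and unknown signs remain open.

# Appendix

## A Corresponding test procedures

We test the null hypothesis $\boldsymbol\Delta=0$, with arbitrary $\boldsymbol\mu$ and errors satisfying (B), against $\mathcal P(\delta)$. The risk of a test is the sum of its two worst-case error probabilities.

**Theorem A.1.** *Consider the linear plume with $p\in\{2,3\}$, and let $d\to\infty$.*

*(a) Suppose that $\liminf\alpha_{\min}N\delta^2\log d>(1+\varepsilon)p\pi^2$ for some $\varepsilon>0$, and take $\ell=(\log d)/d$. Then the test that rejects when*
$$\sup_{\vartheta\in\Theta}T(\vartheta)>2\pi\sqrt{\frac{(1+\varepsilon)p\log d}{\alpha_{\min}N}}$$
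*has risk tending to zero.*

*(b) If $\limsup\alpha_{\min}N\delta^2\log d<p\pi^2$, the smallest risk of any test tends to one.*

## B Proofs

We write $Z\in\mathrm{SG}(v)$ if $\mathbb Ee^{xZ}\le e^{x^2v/2}$ for all $x$. Let $Z_I^E=T_I^E-\mathbb ET_I^E$ and $Z=T-\mathbb ET$. The norm $\|\cdot\|$ is that of $L^2(\mathbb R)$, and $d$ is always sufficiently large.

### B.1 Noise and signal

**Lemma B.1.** *Let $\varphi_1,\dots,\varphi_d\in L^2(\mathbb R)$ have bounded support and satisfy $\sum_i\langle\varphi_i,\psi\rangle^2\le\Gamma^2\|\psi\|^2$ for all $\psi$. Then*
$$\sum_iw_i\int\varphi_i(u)e_i(\lceil Nu\rceil)\,du\in\mathrm{SG}\Big(\frac{\Gamma^2}{N}\sum_iw_i^2\Big).$$

**Proof.** By duality, the hypothesis is equivalent to $\|\sum_ic_i\varphi_i\|^2\le\Gamma^2\sum_ic_i^2$ for all $(c_i)$. In the contribution of $A_k$, the coefficient of $\xi_r(t-k)$ is the integral of $\sum_iw_iA_k(i,r)\varphi_i$ over $((t-1)/N,t/N]$. By the Cauchy–Schwarz inequality, the squares of these coefficients sum to at most
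$$\frac1N\sum_r\Big\|\sum_iw_iA_k(i,r)\varphi_i\Big\|^2\le\frac{\Gamma^2\nu_k^2}{N}\sum_iw_i^2 .$$
Sum over $k$ with the triangle inequality in $\ell^2$, and use the independence of the $\xi_r(t)$. ∎

**Lemma B.2.** *(a) We have $Z_I^E(\vartheta)\in\mathrm{SG}(C/N)$ and*
$$Z_I^E(\vartheta)-Z_I^E(\vartheta')\in\mathrm{SG}\big(CN^{-1}\min\{1,\|E_\vartheta-E_{\vartheta'}\|_\infty/\ell\}\big).$$
*(b) For the linear plume and disjoint, possibly empty, intervals $I,I'$, put*
$$S=(T_I^F+T_I^G)/\sqrt2+T_{I'}^E .$$
*Then $S(\vartheta)-\mathbb ES(\vartheta)\in\mathrm{SG}\big((1+C/(d\ell))\,\pi^2/(\alpha_{\min}N)\big)$.*

**Proof.** Let $k_I=\int_I(\mathbf 1_{(0,b]}-\mathbf 1_{[-b,0)})(\ell+b)^{-2}db$. Then $Z_I^E$ has the form of Lemma B.1 with $\varphi_i=\pm d^{-1}k_I(\cdot-E_\vartheta(s_i))$. The Fourier transform of $k_I$ is $-\mathrm i\operatorname{sgn}(\omega)P_I(\omega)$, where
$$0\le P_I(\omega)=2\int_I\frac{1-\cos\omega b}{|\omega|(\ell+b)^2}\,db\le\min\Big\{\pi,\frac4{\ell|\omega|}\Big\}.$$
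Here we used $\int_0^\infty(1-\cos y)y^{-2}dy=\pi/2$. Thus $\Phi(x)=\langle k_I(\cdot-x),\psi\rangle$ satisfies
$$\|\Phi\|\le\pi\|\psi\|,\qquad\|\Phi'\|\le4\|\psi\|/\ell. \tag{B.1}$$
If the points $\tau_i$ are $\eta$-separated and $J_i=[\tau_i,\tau_i+\eta]$, then
$$|\Phi(\tau_i)|\le\eta^{-1/2}\|\Phi\mathbf 1_{J_i}\|+\eta^{1/2}\|\Phi'\mathbf 1_{J_i}\|.$$
So (B.1) implies
$$\sum_i\Phi(\tau_i)^2\le\eta^{-1}(\pi+4\eta/\ell)^2\|\psi\|^2. \tag{B.2}$$

(a) The points $\tau_i=E_\vartheta(s_i)$ are $c/d$-separated, which gives the first claim. If $|\tau_i'-\tau_i|\le x\le\ell$, every point lies in at most $1+Cdx$ of the intervals $[\tau_i-x,\tau_i+x]$. Therefore
$$\sum_i(\Phi(\tau_i')-\Phi(\tau_i))^2\le x(1+Cdx)\|\Phi'\|^2\le C\frac{dx}{\ell}\|\psi\|^2 .$$
Lemma B.1 gives the second claim for $x\le\ell$. For $x>\ell$ it follows from the first.

(b) Let $k_F,k_G$ be the kernels that $S$ applies at the two edges. Then
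$$|\hat k_F|^2+|\hat k_G|^2=P_I^2/2+(P_I/\sqrt2+P_{I'})^2\le(P_I+P_{I'})^2\le P_{(0,a]}^2 .$$
Let $\psi_-,\psi_+$ be the restrictions of a real $\psi$ to the left and right of $(f+g)/2$. The kernels are supported in $[-a,a]$ and $g-f\ge2a$. Hence $\langle\varphi_i,\psi\rangle=\Phi(\alpha s_i)/d$, where now
$$\Phi(x)=\langle k_F(\cdot-f+x),\psi_-\rangle-\langle k_G(\cdot-g-x),\psi_+\rangle .$$
By the Cauchy–Schwarz inequality, $|\hat\Phi|^2\le P_{(0,a]}^2(|\hat\psi_-|^2+|\hat\psi_+|^2)$, so (B.1) holds again. Apply (B.2) with $\eta=\alpha/d$, and use $\sum_iw_i^2\le d+C$. ∎

Part (a) and Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) give, for $r\le\ell$ and $z\ge1$,
$$P\Big(\sup_{|\vartheta-\vartheta'|\le r}|Z_I^E(\vartheta)-Z_I^E(\vartheta')|>C\sqrt{\frac{rz}{N\ell}}\Big)\le e^{-z}\qquad\text{for each }\vartheta'\in\Theta. \tag{B.3}$$
Now let $d\ell\to\infty$ and $r/\ell\to0$. Use (b) at the centre of a ball, and (B.3) for an oscillation of size $(r/\ell)^{1/4}y$. Uniformly in $\vartheta',I,I'$ and $y\ge N^{-1/2}$, this yields
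$$P\Big(\sup_{|\vartheta-\vartheta'|\le r}(S-\mathbb ES)(\vartheta)\ge y\Big)\le4\exp\Big\{-(1-o(1))\frac{\alpha_{\min}Ny^2}{2\pi^2}\Big\}. \tag{B.4}$$

For the linear plume, $E_\vartheta-E_{\vartheta_0}$ is affine in $s$. Let $r_E(\vartheta)$ be the larger modulus of its two coefficients. If an affine function $\Lambda$ has larger coefficient of modulus $r$, then
$$\{s\in[-1,2]:|\Lambda(s)|\le x\}\ \text{ is an interval of length at most }8x/r. \tag{B.5}$$
Indeed, either the slope has modulus at least $r/4$, or $|\Lambda|\ge r/2$ on $[-1,2]$.

**Lemma B.3.** *Let $P\in\mathcal P(\delta)$.*

*(a) If $\ell=1/d$, then $\mathbb ET(\vartheta)-\mathbb ET(\vartheta_0)\le-c\delta\log(1+d|\vartheta-\vartheta_0|)+C\delta d/N$.*

*(b) If $I=(b',b'']\subset[\ell,a]$, then $\mathbb ET^E_{(0,a]}(\vartheta_0)\ge\mathbb ET_I^E(\vartheta_0)\ge\delta(\log(b''/b')-C)$.*

*(c) For the linear plume and such an $I$, $r_E(\vartheta)\ge b''$ implies $\mathbb ET_I^E(\vartheta)\le C\delta$.*

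**Proof.** With $\bar E_i=\lfloor NE_{\vartheta_0}(s_i)\rfloor/N$, we have
$$\mathbb EM_i(u,b)=\Delta_i\{(b-|u-\bar F_i|)_+-(b-|u-\bar G_i|)_+\}.$$
Consequently,
$$\mathbb ET_I^E(\vartheta)\le\frac1d\sum_iw_i\Delta_i\int_I\frac{(b-|E_\vartheta(s_i)-\bar E_i|)_+}{(\ell+b)^2}\,db .$$
Equality holds for $|\vartheta-\vartheta_0|\le c$, because the other edge is then at distance at least $a$.

Part (b) follows from $b(\ell+b)^{-2}\ge b^{-1}-2\ell b^{-2}$, $N\ell\ge1/L$ and $\sum_iw_i^2\ge d-C$.

For (c), by (B.5) the proportion of indices with a non-zero integrand at $b\ge\ell$ is at most $Cb/b''+1/d$. The integrand is at most $1/b$, and $\int_I(Cb/b''+1/d)\,db/b\le C$.

For (a), put $D(x)=\int_0^a\min(b,x)(\ell+b)^{-2}db$. This function is non-decreasing and $d$-Lipschitz, so
$$\mathbb ET(\vartheta)-\mathbb ET(\vartheta_0)\le-\frac1d\sum_{E,i}w_i\Delta_iD\big(|E_\vartheta(s_i)-E_{\vartheta_0}(s_i)|\big)+O(\delta d/N), \tag{B.6}$$
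with equality for $|\vartheta-\vartheta_0|\le c$. On $[0,a/2]$ we have $D'(x)\ge1/(4(\ell+x))$. Hence, for $x\le1$,
$$D(x)\ge D(ax/2)\ge\tfrac a8\log(1+dx).$$
Let $r=|\vartheta-\vartheta_0|>0$. Every argument $x$ of $D$ in (B.6) is at most $Cr$, so concavity of the logarithm gives $D(x)\ge c(x/r)\log(1+dr)$. The functions $(E_\vartheta-E_{\vartheta_0})/r$ are equicontinuous in $s$. By (A), the arguments therefore average at least $cr$ for $d\ge d_0$. This proves (a). ∎

### B.2 Upper bounds

**Proof of Theorem 2.1.** Let $R(\vartheta)=\log(1+d|\vartheta-\vartheta_0|)$. For $y>0$ and $z\ge1$,
$$P\Big(\sup_{R(\vartheta)\le y}\{Z(\vartheta)-Z(\vartheta_0)\}>C\sqrt{yz/N}\Big)\le e^{-z}.$$
For $y\le\log2$ this follows from (B.3). For larger $y$, cover the set by $Ce^{py}$ balls of radius $1/d$, and combine Lemma B.2(a), (B.3) and a union bound, noting that $y+z\le Cyz$.

Apply this with $y_m=2^mMx/\rho$ and $z_m=2^mx$ for $m\ge1$, where $M$ is a constant. The failure probabilities sum to at most $e^{-x}$, and the $m$th bound equals $C\delta y_m/\sqrt M$. For a given $\vartheta$, the least $m$ with $R(\vartheta)\le y_m$ satisfies $y_m\le2R(\vartheta)+y_1$. Thus, for all $\vartheta$,
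$$Z(\vartheta)-Z(\vartheta_0)\le CM^{-1/2}\delta R(\vartheta)+CM^{1/2}\delta x/\rho .$$
For large $M$, Lemma B.3(a) gives (2.2). The second claim follows from $T(\widehat\vartheta)\ge T(\vartheta_0)$ and $d/N\le L$. ∎

Taking $x=\log4$ in (2.2), and noting $r^*\le\operatorname{diam}\Theta$, also proves the upper bound in Theorem 2.2.

**Proof of the upper bound in Theorem 2.3.** As $\Theta$ is bounded, we may assume $p\lambda\le\log d$. Note that $\lambda\to\infty$. Fix $\varepsilon\in(0,1)$ and set
$$\eta=\varepsilon/50,\qquad\beta=\eta\lambda,\qquad\ell=\lambda/d,\qquad b_m=\ell e^{m\beta}.$$
Let $M$ be the largest integer with $b_M\le a$. Define
$$\mathcal C=\big\{\vartheta\in\Theta:\ T^E_{(b_m,b_n]}(\vartheta)\ge\delta\beta(n-m-\eta n)\ \text{ for both }E\text{ and all }0\le m<n\le M\big\}. \tag{B.7}$$
The estimator is a measurably chosen point of $\mathcal C$, or a fixed point if $\mathcal C$ is empty. By Lemmas B.2(a) and B.3(b),
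$$P(\vartheta_0\notin\mathcal C)\le\sum_{n\ge1}2n\exp(-c\eta^4\lambda n^2)\to0 .$$

It remains to exclude distant points. Let $m_E(\vartheta)$ be the largest $m\le M$ with $b_m\le r_E(\vartheta)$, or $0$ if there is none. Then $r_E\le Cb_{m_E+1}$. Consider the set of $\vartheta$ for which a given edge $E$ has index $n$ and the other edge has index $m\le n$. Suppose that $z:=n\beta\ge(1+\varepsilon)p\lambda$.

* If $p=3$, put $x=m\beta$ and use $S$ with $I=(b_0,b_m]$ and $I'=(b_m,b_n]$. Two coordinates of $\vartheta-\vartheta_0$ are $O(b_{m+1})$ and the third is $O(b_{n+1})$. So the set is covered by $C\lambda^3e^{2x+z+3\beta}$ balls of radius $\ell/\lambda$.
* If $p=2$, put $x=0$ and use $S$ with $I=\emptyset$ and $I'=(b_0,b_n]$. This statistic depends on a single coordinate, whose range is covered by $C\lambda e^{z+\beta}$ intervals of length $\ell/\lambda$. By Lemma B.2(a), (B.4) applies to these intervals as well.

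Let $\zeta=\sqrt2x+(z-x)\ge z$. In both cases,
$$\zeta^2\ge\frac2p\,z(2x+z).$$
For $p=2$ this is an identity. For $p=3$, with $y=z-x\ge0$, it reads $2x^2+2\sqrt2xy+y^2\ge2x^2+\frac83xy+\frac23y^2$.

If a point of our set lies in $\mathcal C$, then $S\ge\delta(\zeta-3\eta z)$ there. Since $\mathbb ES\le C\delta$ by Lemma B.3(c), this forces $S-\mathbb ES\ge(1-4\eta)\delta\zeta$. By (B.4), the probability that this happens somewhere in the set is at most
$$C\lambda^3\exp\Big\{(2x+z)\Big[1+3\eta-(1-9\eta)\frac z{p\lambda}\Big]\Big\}\le C\lambda^3e^{-\varepsilon n\beta/2}.$$
The sum over $E$, $m\le n$ and $n\ge1$ tends to zero. Thus, with probability tending to one uniformly over $\mathcal P(\delta)$, the region $\mathcal C$ contains $\vartheta_0$ and lies within $C\lambda d^{-1}e^{(1+2\varepsilon)p\lambda}$ of it. Finally, $\varepsilon$ is arbitrary and the source location is Lipschitz in $\vartheta$. ∎

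**Proof of Theorem A.1(a).** Under the null hypothesis $\mathbb ET=0$. Cover $\Theta$ by $Cd^p$ balls of radius $1/d$ and apply (B.4) to $S=T/\sqrt2$. The size is at most $Cd^{\,p-(1-o(1))(1+\varepsilon)p}\to0$.

Under the alternative, Lemma B.3(b) gives $\mathbb ET(\vartheta_0)\ge(2-o(1))\delta\log d$. This exceeds the critical value by a fixed multiple of $\sqrt{(\log d)/N}$, whereas $Z(\vartheta_0)\in\mathrm{SG}(C/N)$. ∎

### B.3 The limit distribution

**Proof of Theorem 2.4.** Let $r=1/(d\rho)$, so that $1/N\ll r\ll1/d$. Put
$$V(z)=\tfrac12N\delta\{T(\vartheta_0+rz)-T(\vartheta_0)\}.$$
We have $D(x)=(1+o(1))dx$ when $dx\to0$. The equality case of (B.6) therefore gives $\mathbb EV(z)\to-\frac12\|z\|_{w^2}$, locally uniformly. By Lemma B.2(a), the centred increments of $V$ are $\mathrm{SG}(C|z-z'|)$, so $V$ is tight on compact sets. We identify the finite-dimensional limits in three steps.

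*Only the jump of the kernel matters.* The kernel $k=k_{(0,a]}$ jumps by $2k(0+)=(2+o(1))d$ at zero, and elsewhere $|k'(u)|\le(\ell+|u|)^{-2}$. Let $\tau_i=E_{\vartheta_0}(s_i)$ and $\tau_i'=E_{\vartheta_0+rz}(s_i)$, and let $J_i$ be the interval between them. Almost everywhere,
$$k(\cdot-\tau_i')-k(\cdot-\tau_i)=-2k(0+)\operatorname{sgn}(\tau_i'-\tau_i)\mathbf 1_{J_i}+R_i,\qquad|R_i(u)|\le\frac{Cr}{(\ell+|u-\tau_i|)^{2}},$$
where $C$ may depend on $z$. Since $\int|R_i|\le Crd$ and $\sum_i|R_i(u)|\le Crd^2$, the Cauchy–Schwarz inequality gives $\|\sum c_iR_i\|^2\le Cr^2d^3\sum c_i^2$. By Lemma B.1, the $R_i$ contribute variance $O(1/\rho)$ to $V(z)$. Up to $o_P(1)$, the noise in $V(z)$ is thus the sum over both edges of
$$\pm N\delta\sum_iw_i\int_{\tau_i}^{\tau_i'}e_i(\lceil Nu\rceil)\,du. \tag{B.8}$$

*Serial dependence can be removed.* Replace $\boldsymbol e(t)$ in (B.8) by $(\sum_kA_k)\boldsymbol\xi(t)$, whose $i$th coordinate has variance $\sigma^2(s_i)$. The $J_i$ have length $O(r)$ and are $c/d$-separated. Hence the functions $\mathbf 1_{J_i}(\cdot+k/N)-\mathbf 1_{J_i}$ satisfy the hypothesis of Lemma B.1 with $\Gamma^2=C\min\{|k|/N,r\}$. Applying the lemma lag by lag bounds the $L^2$ norm of the replacement error by
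$$C\sum_k\nu_k\min\{|k|d\delta^2,1\}^{1/2},$$
which tends to zero by dominated convergence.

*Different transects use different times.* For $z$ in a fixed compact set, each time point now enters (B.8) through at most one edge of one transect. So (B.8) is a sum of $O(\delta^{-2})$ independent $\mathrm{SG}(C\delta^2)$ variables. The variance of its increment between $z$ and $z'$, summed over both edges, is
$$\rho\sum_{E,i}w_i^2\sigma^2(s_i)\,|E_{\vartheta_0+rz}(s_i)-E_{\vartheta_0+rz'}(s_i)|+O(d\delta^2)\to\|z-z'\|_{w^2\sigma^2}.$$
Lyapunov's theorem gives convergence of the finite-dimensional distributions to those of $W$.

The limit $W(z)-\frac12\|z\|_{w^2}$ tends to $-\infty$ as $|z|\to\infty$. This follows from the Borel–Cantelli lemma, because scaling gives $\mathbb E\sup_{|z|\le2^m}|W(z)|=C2^{m/2}$. Its maximiser is almost surely unique, since all increments have positive variance (Kim and Pollard, 1990, Lemma 2.6). By Theorem 2.1, $(\widehat\vartheta-\vartheta_0)/r$ is tight. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) completes the proof. ∎

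### B.4 Lower bounds

We construct an experiment with transects $i\in\mathbb Z$ whose restriction to $i=1,\dots,d$ belongs to our model. Lower bounds for this larger experiment carry over to the original one.

**The errors.** Let $h\ge2$ be an integer and $h\le H\le d$. For sequences on $\mathbb Z$, at least one of them finitely supported, put
$$Q(x,y)=\sum_{j=1}^h\frac1{j^2}\sum_i(x_{i+j}-x_i)(y_{i+j}-y_i)+\frac h{H^2}\sum_ix_iy_i .$$
This form has symbol $q(\omega)=h/H^2+\sum_{j\le h}2j^{-2}(1-\cos j\omega)$. Let $v=\pi^{-1}\int_0^\pi d\omega/q(\omega)$. Independently over $t$, let $(e_i(t))_i$ be centred, stationary and Gaussian with spectral density $1/(2\pi vq)$. The variances equal one, so (B) holds. Moreover,
$$v\le\pi^{-2}\log h+CH/h. \tag{B.9}$$
Indeed, on $[0,\pi/h]$ we have $q\ge h/H^2+4h\omega^2/\pi^2$, which contributes $O(H/h)$. On $[\pi/h,\pi]$, the identity $\sum_{j\ge1}2j^{-2}(1-\cos j\omega)=\pi\omega-\omega^2/2$ gives $q\ge\pi\omega-\omega^2/2-4/h$. Since $1/2+4/\pi^2<1$, this implies
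$$\frac1{q(\omega)}\le\frac1{\pi\omega}\Big(1+C\omega+\frac C{h\omega}\Big),$$
and (B.9) follows by integration.

**The means.** Fix an interior point $\vartheta_*$ and a small $\epsilon\in(0,1)$. Constants may now depend on both. For $\vartheta$ in a neighbourhood $U\subset\Theta$ of $\vartheta_*$, the edges have slopes bounded away from zero on $[-\epsilon,1+\epsilon]$, and $F_\vartheta<t_*<G_\vartheta$ there for a fixed $t_*$. Continue the edges with slope $\pm1$ to monotone bijections of $\mathbb R$. Extend $w$ to a Lipschitz function $0\le\bar w\le\max w$ that vanishes outside $[-\epsilon,1+\epsilon]$. Define
$$\chi_{\vartheta,t}(x)=\begin{cases}\mathbf 1\{F_\vartheta(x/d)<t/N\},&t/N\le t_*,\\ \mathbf 1\{t/N\le G_\vartheta(x/d)\},&t/N>t_*.\end{cases}$$
This is the indicator of a half-line whose direction does not depend on $\vartheta$. Its endpoint $n_\vartheta(t)$ satisfies $|n_\vartheta(t)-n_{\vartheta_*}(t)|\le Cd|\vartheta-\vartheta_*|$.

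Let $P_\vartheta$ have mean $\delta\bar w(i/d)\chi_{\vartheta,t}(i)$. Its restriction lies in $\mathcal P(\delta)$. Let the reference law $P_*$ have mean $\delta\bar w(i/d)\tilde\chi_t(i)$, where $\tilde\chi_t$ is the moving average of $\chi_{\vartheta_*,t}$ over real windows of length $H$. If $H=d$ we also allow the choice $\tilde\chi_t=0$, for which $P_*$ belongs to the null hypothesis.

Put $y_{\vartheta,t}=\bar w(\cdot/d)(\chi_{\vartheta,t}-\tilde\chi_t)$. By the Gaussian shift formula, under $P_*$,
$$\frac{dP_\vartheta}{dP_*}=\exp\{Y_\vartheta-\tfrac12K(\vartheta,\vartheta)\},$$
where $Y_\vartheta=v\delta\sum_tQ(y_{\vartheta,t},\boldsymbol e(t))$ is centred Gaussian with covariance
$$K(\vartheta,\vartheta')=v\delta^2\sum_tQ(y_{\vartheta,t},y_{\vartheta',t}).$$

**Lemma B.4.** *Let $\Psi(z)=\sum_{j=1}^hj^{-1}\mathbf 1\{j\ge z\}$, so that $\Psi(z)\le\min\{\log(eh),\log_+(eh/z)\}$. For $\vartheta,\vartheta'\in U$ within $H/d$ of $\vartheta_*$,*
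$$K(\vartheta,\vartheta')\le v\delta^2\sum_{t=1}^N\bar w\Big(\frac{n_\vartheta(t)}d\Big)\bar w\Big(\frac{n_{\vartheta'}(t)}d\Big)\Psi\big(|n_\vartheta(t)-n_{\vartheta'}(t)|\big)+Cv\rho\frac hH .$$

**Proof.** Fix $t$, and let primes refer to $\vartheta'$. For either choice of $P_*$, the function $y$ is bounded and supported in an interval of length $CH$. So the last term of $Q(y,y')$ is $O(h/H)$.

Write $y=\bar w(n/d)\chi+y^\circ$. Then $y^\circ$ is $C/H$-Lipschitz. For $j\le h$, its lag-$j$ increments are $O(j/H)$ and vanish for all but $CH$ indices. The lag-$j$ increments of $\chi$ are non-zero for exactly $j$ indices, and these can meet the corresponding indices of $\chi'$ only if $|n-n'|\le j$. Hence
$$\sum_i(y_{i+j}-y_i)(y'_{i+j}-y'_i)\le\bar w(n/d)\,\bar w(n'/d)\,j\,\mathbf 1\{j\ge|n-n'|\}+Cj^2/H .$$
Divide by $j^2$ and sum over $j$ and $t$. ∎

**Proof of the lower bound in Theorem 2.2.** Let $y=\min\{1/\rho,\log d\}$. First take independent standard normal errors, $\Delta_i=\delta w_i$, and two parameters at distance $r=c_1y/d$. Their means differ in at most $Cd(Nr+1)$ entries. The squared distance of the means is thus at most $C(c_1+d\delta^2)\le1/4$ for small constants, and the total variation distance is at most $1/4$. Hence $dr^*\ge c_1y/2$. This proves the claim when $y$ is below any fixed $y_0$.

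For $y>y_0$, use the construction above with $H=h=\lfloor e^{c_2y}\rfloor$ and $c_2\le1/2$. Place $M=\lfloor\sqrt h\rfloor$ points at spacing $\sqrt h/d$ on a segment starting at $\vartheta_*$. By (B.9) and Lemma B.4, each of them satisfies
$$\mathrm{KL}(P_\vartheta\,\|\,P_*)=\tfrac12K(\vartheta,\vartheta)\le C\rho\log^2h\le Cc_2\log h .$$
By Fano's inequality, every rule for choosing among these points has average error probability at least $1-(Cc_2\log h+\log2)/\log M$. This is at least $1/2$ if $c_2$ is small and $y_0$ is large. Thus $dr^*\ge\sqrt h/2$, which proves the claim. ∎

For the exact constant we need a finer argument.

**Lemma B.5.** *Consider the linear plume. Suppose that $H/h\to\infty$, $H/h=o(\log h)$ and $\limsup(\log h)/(p\lambda)<1$. Put $R=\sqrt{hH}$. Then $\vartheta_*$ and $\epsilon$ can be chosen so that the following holds for either choice of $P_*$. For every $\varepsilon>0$ and every $\vartheta_1$ within $5R/d$ of $\vartheta_*$, there is a prior $\Pi$ on $\vartheta_1+[0,R/d]^p$ with*
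$$\limsup\ \mathrm{TV}\Big(\int P_\vartheta\,d\Pi,\ P_*\Big)\le\varepsilon .$$

**Proof.** By (B.9), $v\rho\le(1+o(1))(\log h)/(\alpha_{\min}\lambda)$. Choose $\vartheta_*$ with slope $\alpha_*$ close to $\alpha_{\min}$, and $\epsilon$ small, so that for some $\gamma$,
$$\limsup\ v\rho\,\alpha_*\int\bar w^2<\gamma<p .$$
Fix $r\in(0,1)$ with $(1+r)\gamma<p$.

*Step 1: the prior.* Fix a large integer $B$, and let $n$ be the least integer with $B^n\ge eh$. Under $\Pi$, each coordinate of $\vartheta-\vartheta_1$ equals $(R/d)\sum_{l=1}^nx_lB^{-l}$, where all digits are independent and uniform on $\{0,\dots,B-2\}$. Two such numbers whose digits first differ at place $k+1$ are at least $RB^{-k-2}/d$ apart.

For two points $\vartheta,\vartheta'$, let $k_E\le n$ be the number of leading places at which all unknown coefficients of the edge $E$ agree. If $\vartheta$ is fixed in the support and $\vartheta'\sim\Pi$, the event $\{k_F\ge k,\ k_G\ge k'\}$ prescribes $k+k'$ digits for $p=2$, and $k+k'+\max(k,k')$ digits for $p=3$. In both cases,
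$$\Pi(k_F=k,\ k_G=k')\le(B-1)^{-p(k+k')/2}. \tag{B.10}$$

*Step 2: the covariance.* We claim that, uniformly over pairs in the support,
$$K(\vartheta,\vartheta')\le\gamma(k_F+k_G)\log B+o(1). \tag{B.11}$$
Lemma B.4 applies because $R/H\to0$, and its remainder is $o(1)$. Consider the times $t/N\le t_*$, and put $s=n_\vartheta(t)/d$. These values lie in a progression with step $1/(\alpha N)$, where $\alpha=\alpha_*+o(1)$.

A non-zero term has $s\in[-\epsilon,1+\epsilon]$ and weight at most $\bar w(s)^2+Ch/d$. The weights of the non-zero terms therefore sum to at most $N(\alpha_*\int\bar w^2+o(1))$. If $k_F=n$, it suffices to use $\Psi\le n\log B$.

Otherwise let $k=k_F<n$ and $\Lambda=F_\vartheta-F_{\vartheta'}$, taken as an affine function. Its larger coefficient has modulus at least $RB^{-k-2}/d$. All slopes of the edges have modulus at most one, so $|n_\vartheta(t)-n_{\vartheta'}(t)|\ge d|\Lambda(s)|$. Hence the value of $\Psi$ is at most
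$$k\log B+\min\Big\{\log(eh),\ \log_+\frac{ehB^{-k}}{d|\Lambda(s)|}\Big\}.$$
The second summand is unimodal in $s$. Integrating (B.5) over levels shows that its integral over $[-1,2]$ is at most $8eB^2h/R$. Its sum over the progression is thus at most $CNB^2h/R+C\log(eh)=o(N)$.

The times $t/N>t_*$ are treated in the same way with $G$. Multiplying by $v\delta^2$ proves (B.11).

*Step 3: comparison.* Kahane's (1985) inequality states the following. If $(Y_\vartheta)$ and $(Y'_\vartheta)$ are finite centred Gaussian vectors with $\mathbb EY_\vartheta Y_{\vartheta'}\le\mathbb EY'_\vartheta Y'_{\vartheta'}$ for all pairs, then for non-negative weights $\Pi(\vartheta)$ and convex $\phi$ of polynomial growth,
$$\mathbb E\phi\Big(\sum_\vartheta\Pi(\vartheta)e^{Y_\vartheta-\mathbb EY_\vartheta^2/2}\Big)\le\mathbb E\phi\Big(\sum_\vartheta\Pi(\vartheta)e^{Y'_\vartheta-\mathbb EY_\vartheta'^2/2}\Big).$$

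Put $\kappa=\gamma\log B$. Attach an independent factor $\exp(\sqrt\kappa\,\mathcal N-\kappa/2)$, with $\mathcal N$ standard normal, to each edge, each $1\le l\le n$, and each value of the first $l$ digits of that edge's unknown coefficients. Let $\mathcal W_\vartheta$ be the product of the $2n$ factors belonging to $\vartheta$, and let $\mathcal L'=\sum_\vartheta\Pi(\vartheta)\mathcal W_\vartheta$.

The logarithms of the $\mathcal W_\vartheta$ have covariance $\kappa(k_F+k_G)$. One further common factor, of log-variance $o(1)$, accounts for the remainder in (B.11). The mixture likelihood ratio $\mathcal L=\int(dP_\vartheta/dP_*)\,d\Pi$ therefore satisfies
$$\mathbb E_*\mathcal L^{1+r}\le(1+o(1))\,\mathbb E\mathcal L'^{\,1+r}.$$

*Step 4: the moment.* Write $\mathbb E\mathcal L'^{\,1+r}=\sum_\vartheta\Pi(\vartheta)\,\mathbb E[\mathcal W_\vartheta\mathcal L'^{\,r}]$. Given the factors of $\mathcal W_\vartheta$, the conditional mean of $\mathcal L'$ is
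$$\sum_{k,k'}\Pi(k_F=k,\ k_G=k')\,\mathcal W_\vartheta^{(k,k')},$$
where $\mathcal W_\vartheta^{(k,k')}$ is the product of the first $k$ factors for $F$ and the first $k'$ factors for $G$. Also,
$$\mathbb E\big[\mathcal W_\vartheta(\mathcal W_\vartheta^{(k,k')})^r\big]=e^{r(1+r)\kappa(k+k')/2}.$$
Conditional Jensen's inequality, subadditivity of $z\mapsto z^r$ and (B.10) now give
$$\mathbb E\mathcal L'^{\,1+r}\le\sum_{k,k'\ge0}\varrho_B^{\,k+k'},\qquad\varrho_B=\big((B-1)^{-p}B^{(1+r)\gamma}\big)^{r/2}.$$
As $B\to\infty$, we have $\varrho_B\to0$. So $\limsup\mathbb E_*\mathcal L^{1+r}$ can be made arbitrarily close to one. Finally, $\mathbb E_*\mathcal L=1$, and for $z\ge0$,
$$z^{1+r}-1-(1+r)(z-1)\ge c_r\min\{|z-1|,|z-1|^2\}.$$
Hence $\limsup\mathbb E_*|\mathcal L-1|\le2\varepsilon$ for large $B$. ∎

**Proof of the lower bound in Theorem 2.3.** Fix $\eta\in(0,1)$. Let $h=\lfloor\exp((1-\eta)\min\{p\lambda,\log d\})\rfloor$ and $H=h\sqrt{\log h}$. Apply Lemma B.5 with $\varepsilon=1/8$ twice: once with $\vartheta_1=\vartheta_*$, and once with $f$ and $g$ both increased by $3R/d$.

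The two mixtures are eventually at total variation distance less than $1/2$. On their supports, the lateral source positions $(f+g)/2$ differ by at least $2R/d$. An estimator of this position that is accurate to less than $R/d$ with probability $3/4$ would give a test with both errors at most $1/4$, which is impossible. Hence $dr^*\ge R\ge h$, and the same bound holds for the source location. Since $\eta$ is arbitrary, the claim follows. ∎

**Proof of Theorem A.1(b).** Take $H=d$, $h=\lfloor d/\sqrt{\log d}\rfloor$ and $\tilde\chi_t=0$. Then $P_*$ belongs to the null hypothesis, and the assumptions of Lemma B.5 hold. Every test has risk at least $1-\mathrm{TV}(\int P_\vartheta\,d\Pi,P_*)\ge1-\varepsilon-o(1)$, where $\varepsilon>0$ is arbitrary. ∎
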